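# A NORM CONVERGENT BLOCK-ITERATIVE PROJECTION METHOD WITH SHARP WORST-CASE RESIDUAL BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a block-iterative projection method for finitely many closed convex sets with nonempty intersection in a Hilbert space. For every prescribed control that uses each set infinitely often, it converges in norm to the feasible point nearest to the starting point. Given $\varepsilon>0$, the coefficients can be chosen so that, from some step on, the worst-case root mean square distance to the sets is within a factor $1+\varepsilon$ of the best that any deterministic method with the same control can guarantee in infinite dimension. If the number of steps is fixed in advance, this best value is attained exactly. For $m$ equally weighted sets and $r$ processors, with $r$ dividing $m$, we also find the optimal asymptotic constant among all deterministic methods, including those that choose their blocks adaptively.

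*Mathematics Subject Classification.* 65J05, 46C05, 90C25, 90C60.

*Key words and phrases.* Convex feasibility, block-iterative projection method, unrestricted control, norm convergence, minimax rate.

## 1. Introduction

Let $C_1,\dots,C_m$ $(m\ge2)$ be closed convex subsets of a real Hilbert space $H$ with $C^*\equiv\cap_jC_j\neq\emptyset$, and let $P_j$ be the projection onto $C_j$. Starting from $x_0\in H$, we want to approach $C^*$ when, at step $k$, only the sets indexed by a block $J_k\subset J\equiv\{1,\dots,m\}$ can be used. The sequence $\{J_k\}_{k\ge1}$ is called the *control*. We fix weights $\mu_j>0$ with sum $1$ and put
$$x^*\equiv P_{C^*}x_0,\qquad R\equiv\|x_0-x^*\|,\qquad \Delta(x)\equiv\Big(\sum_{j}\mu_j\|x-P_jx\|^2\Big)^{1/2}.$$

Crombez [3, Theorem 1] combined an extrapolated parallel step, in the manner of Pierra [16], with a correction based on two half-spaces. He proved weak convergence to a point of $C^*$ when each set is used within any $M$ consecutive steps. The correction was meant to increase the speed, but no rate was obtained. Our aim is to remove the bound $M$, to obtain norm convergence, and to reach the best possible rate for $\Delta$ with the same number of projections per step.

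Much is known about each of these questions. More general controls were treated in [1] and [19]. Plain projections need not converge in norm [8], but norm convergence holds for outer approximation methods [2] and for Dykstra's algorithm, which was extended to non-cyclic orders in [9]. For cyclic projections the exponent $1/2$ in the decay of $\Delta$ cannot be improved, even for subspaces [17].

Faster methods exist when all sets are used at each of $n$ steps. The optimized gradient method [11], which is exactly optimal for general smooth convex functions [5], gives a bound asymptotic to $\sqrt2R/n$ when applied to $\Delta^2/2$. The averaged Peaceman–Rachford iteration has order $1/n$ [4], and Halpern's iteration for the reflections in Pierra's product space gives about $R/n$ [12]. By waiting until every set has been used, these methods can be run under any control, with $n$ replaced by the number of completed sweeps. For periodic controls, Zhang and Jaillet [22] obtain primal-dual bounds that depend on a mean of the periods. Exact minimax values are known for linear equations [14], for one nonexpansive mapping or resolvent [15], [10], and for pairs of subspaces [24]. For finite sums, lower bounds up to constant factors are given in [21].

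Thus the exponent $1$ is not new. What we determine is the exact dependence on the control, and the best control. To state the results, write
$$\bar u\equiv\sum_j\mu_ju_j,\qquad \operatorname{Var}u\equiv\sum_j\mu_j\|u_j-\bar u\|^2$$
for a family $u=(u_j)_{j\in J}$ of numbers or vectors. Fix a unit vector $e$ in $E\equiv\mathbb R^{m+1}$, and let $B(a,b)$ be the closed ball in $E$ having the segment $[ae,be]$ as a diameter. For $s,s'\in\mathbb R^m$ put
$$V(s,s')\equiv\max\{\operatorname{Var}y:\ y_j\in B(s_j,s'_j)\text{ for all }j\}.$$
A *schedule* is a finite or infinite sequence $0=s^0\le s^1\le\dots$ in $\mathbb R^m$ with $s_j^k=s_j^{k-1}$ for $j\notin J_k$. The number $s_j^k$ will be the total weight given to the projections onto $C_j$ up to step $k$. A *unit schedule* is one with $V(s^{k-1},s^k)\le1$ for all $k$. We define $\sigma_n$ as the largest $\sigma$ for which some unit schedule $s^0,\dots,s^n$ satisfies
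$$\max_js_j^n\le\sigma,\qquad\sum_j\mu_j(\sigma-s_j^n)^2\le1.\tag{1}$$
This number depends only on the weights and on $J_1,\dots,J_n$.

Our iteration is given by (7)–(9) below. At step $k$ it projects at most once onto each $C_j$, $j\in J_k$, and these projections can be computed in parallel. We compare it with all *deterministic methods*. At step $k$ such a method names a block $J_k$ and finitely many points for each $j\in J_k$, and receives their projections onto $C_j$. Its choices, and its output $x_n$ after $n$ steps, are arbitrary functions of $x_0$ and of the answers already received. The method of [3] is of this kind.

**Theorem 1.** *Let the weights and the control be fixed in advance.*

(a) *Suppose that each index belongs to infinitely many blocks. Then $\sigma_k\to\infty$. For each $\varepsilon>0$ there are coefficients for the iteration and an integer $k_0$, depending only on $\varepsilon$, the weights and the control, such that for all $H$, $x_0$ and $C_1,\dots,C_m$ as above the outputs satisfy*
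$$\|x_k-x^*\|\to0,\qquad\sigma_k\Delta(x_k)\to0,\qquad\Delta(x_k)\le(1+\varepsilon)\frac R{\sigma_k}\quad(k\ge k_0).$$

(b) *For any control and any $n$ there are coefficients, depending on $n$, for which always $\Delta(x_n)\le R/\sigma_n$.*

(c) *Let $H$ be infinite-dimensional. For any $n$ and any deterministic method that follows the control, there are polytopes $C_1,\dots,C_m$ with a common point for which $R\le1$ and $\Delta(x_n)\ge1/\sigma_n$.*

The sets in (c) depend on $n$, so (c) does not conflict with the second limit in (a). Under the control condition of [3] we have $\sigma_n\ge2\lfloor n/M\rfloor+1$. If each $C_j$ is used within any $M_j$ consecutive steps, then
$$\sigma_n\ge(n+1)\Big(\sum_j\mu_jM_j^2\Big)^{-1/2}.\tag{2}$$
This can exceed the number of completed sweeps by an arbitrarily large factor.

The setting of [3] is a computer with $r$ processors, and it is natural to ask how they are best used. Divide $J$ into $r$ groups whose sizes $q_1,\dots,q_r$ differ by at most one. In the *round-robin control*, each processor runs cyclically through its own group. Put
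$$\kappa^2\equiv\frac{m^2-1}{12}\quad(r=1),\qquad\kappa^2\equiv\frac1{12m}\sum_{\nu=1}^rq_\nu(q_\nu^2+2)\quad(r\ge2),$$
and $\kappa_0^2\equiv\kappa^2-b(r-b)/(4mr)$, where $b$ is the remainder of $m$ modulo $r$.

**Theorem 2.** *Let $\mu_j=1/m$ for all $j$, and let $1\le r\le m<n$.*

(a) *For the round-robin control, $1/\sigma_n\le\kappa/(n-m)$.*

(b) *Let $H$ be infinite-dimensional. For any deterministic method that uses at most $r$ sets per step, chosen adaptively in any manner, there are polytopes with a common point for which $R\le1$ and $\Delta(x_n)\ge\kappa_0/(n+m^3)$.*

If $r$ divides $m$, then $\kappa_0=\kappa$, and the optimal worst-case residual is asymptotic to
$$\sqrt{\frac{m^2-1}{12}}\;\frac Rn\quad(r=1),\qquad\sqrt{\frac{(m/r)^2+2}{12}}\;\frac Rn\quad(r\ge2).$$
This is smaller, by a factor between $2$ and $\sqrt{12}$, than the bound $(m/r)R/n$ obtained from [12] by waiting. If $r$ does not divide $m$, a gap $\kappa^2-\kappa_0^2\le r/(16m)$ remains. Our sequence is different from that of [3], and it requires one stored vector per set. Randomized methods are not considered.

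Section 2 collects the properties of schedules. In Section 3 we construct the iteration and prove Theorem 1(b). Parts (a) and (c) are proved in Sections 4 and 5, and Theorem 2 in Section 6.

## 2. The schedules associated to a control

Put $D\equiv2/\sqrt{\min_j\mu_j}$ and $\mathbf 1\equiv(1,\dots,1)$. The function $V$ is continuous, and
$$V(\alpha s+\beta\mathbf 1,\alpha s'+\beta\mathbf 1)=\alpha^2V(s,s')\qquad(\alpha,\beta\in\mathbb R).$$
To *clip* a vector to an interval means to replace each coordinate by the nearest point of that interval.

**Lemma 1.** *Let $s\le s'$.*

(a) *$V(s,s')\ge\max(\operatorname{Var}s,\operatorname{Var}s')$, with equality if $s$ and $s'$ differ in at most one coordinate.*

(b) *Clipping $s$ and $s'$ to the same interval does not increase $V(s,s')$.*

(c) *If $V(s,s')\le1$, then $\max_js'_j-\min_js_j\le2D$.*

*Proof.* (a) The inequality is clear. If only coordinate $j$ changes, then $\operatorname{Var}y$ equals a constant plus $\mu_j(1-\mu_j)\|y_j-ae\|^2$ for some real $a$. This is largest at $s_je$ or at $s'_je$.

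(b) By symmetry it suffices to treat $t\mapsto\min(t,\ell)$. Let $y'_j\in B(\min(s_j,\ell),\min(s'_j,\ell))$. If $s_j<\ell$, this ball lies in $B(s_j,s'_j)$ and in the half-space $\{\langle\cdot,e\rangle\le\ell\}$, and we put $y_j=y'_j$. Otherwise $y'_j=\ell e$, and we put $y_j=s_je$. In both cases $y'_j$ is the projection of $y_j$ onto the half-space. Since $\operatorname{Var}y=\frac12\sum_{i,j}\mu_i\mu_j\|y_i-y_j\|^2$, we get $\operatorname{Var}y'\le\operatorname{Var}y\le V(s,s')$.

(c) If $\operatorname{Var}y\le1$, then $\|y_i-y_j\|\le D$. Hence $s'_j-s_i\le D$ and $s_i-s_j\le D$ for $i\ne j$. Adding these gives $s'_j-s_j\le2D$. □

By (c), the unit schedules of length $n$ form a compact set. So $\sigma_n$ is well defined, and the zero schedule shows that $\sigma_n\ge1$.

The coefficients of the iteration come from the next lemma. The use of semidefinite multipliers for such a purpose is familiar from [6] and [11].

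**Lemma 2.** *Let $\theta\equiv s'-s\ge0$, $I\equiv\{j:\theta_j>0\}$ and $V(s,s')\le L$. There are $\rho_j>0$ $(j\in I)$ such that*
$$Q(t,d)\equiv Lt^2+2\sum_{j\in I}\rho_jd_j(t+d_j)-\operatorname{Var}(s't+\theta d)\ge0\tag{3}$$
*for all real $t$ and $d_j$ $(j\in I)$. Here $\theta d$ has coordinates $\theta_jd_j$ on $I$ and $0$ elsewhere.*

*Proof.* For $j\in I$, the points of $B(s_j,s'_j)$ are the vectors $s'_je+\theta_jd_j$ with $d_j\in E$ and $\langle d_j,e+d_j\rangle\le0$. These constraints, the condition $\|e\|^2=1$, and the variance are linear in the Gram matrix of $(e,(d_j)_{j\in I})$. Since $\dim E=m+1$, every positive semidefinite matrix of this order with first entry $1$ is such a Gram matrix. So $V(s,s')$ is the value of a semidefinite program.

The program is strictly feasible: take $d_j=-e/2+f_j/4$, with $f_j$ orthonormal and orthogonal to $e$. Hence its dual has the same value and attains it [20]. This gives $\rho_j\ge0$ for which (3) holds with $V(s,s')$ in place of $L$, and therefore also with $L$. Taking $t=0$ and only $d_j\neq0$ gives $2\rho_j\ge\mu_j(1-\mu_j)\theta_j^2>0$. □

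In two cases the multipliers are explicit. First, let $c\in\mathbb R$ and $N_j\equiv\max(|s_j-c|,|s'_j-c|)$. Since $\operatorname{Var}y\le\sum_j\mu_j\|y_j-ce\|^2$, we have
$$V(s,s')\le\sum_j\mu_jN_j^2.\tag{4}$$
If the right-hand side is at most $L$, we may take $\rho_j=\mu_j\theta_jN_j$. Indeed, $N_j^2-(s_j-c)(s'_j-c)=\theta_jN_j$, so that
$$\big((s'_j-c)(t+d_j)-(s_j-c)d_j\big)^2\le N_j^2t^2+2\theta_jN_jd_j(t+d_j),$$
and summing with the weights $\mu_j$ gives (3). Secondly, if $I=\{j\}$, we may take $2\rho_j=2L-\operatorname{Var}s-\operatorname{Var}s'+\operatorname{Var}\theta$. Then $Q=(L-\operatorname{Var}s)d_j^2+(L-\operatorname{Var}s')(t+d_j)^2$.

A *sweep* is a string of consecutive steps whose blocks cover $J$.

**Lemma 3.** (a) *If the first $n$ steps contain $N$ disjoint sweeps and $0\le A\le2N$, some unit schedule has $s^n=A\mathbf 1$. In particular, $\sigma_n\ge2N+1$.*

(b) *$\sigma_n\to\infty$ if and only if each index belongs to infinitely many blocks.*

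(c) *If each $j$ occurs within any $M_j$ consecutive steps, then* (2) *holds.*

(d) *If $J_k=J$ for all $k$ and $\max_j\mu_j\le1/2$, then $\sigma_n=2n+1$.*

*Proof.* (a) In each sweep, raise every coordinate by $A/N\le2$ at its first use. Apply (4) with $c$ halfway between the old and the new level.

(b) Sufficiency follows from (a). If $j$ is not used after step $k$, then $s_j^n\le2Dk$ by Lemma 1(c), and (1) gives $\sigma_n\le2Dk+D$.

(c) Let $t_j(k)$ be the last step up to $k$ at which $j$ is used, or $0$ if there is none. Then $k-t_j(k-1)\le M_j$. Put $h=(\sum_j\mu_jM_j^2)^{-1/2}$ and $s_j^k=ht_j(k)$. By (4) with $c=hk$ this is a unit schedule, and (1) holds with $\sigma=h(n+1)$.

(d) By the polygon inequality there are unit vectors $w_j\perp e$ with $\sum_j\mu_jw_j=0$. For $y_j=\frac12(s_j+s'_j)e+\frac12(s'_j-s_j)w_j$ we have
$$\sqrt{\operatorname{Var}y}\ge\sum_j\mu_j\langle y_j-\bar y,w_j\rangle=\tfrac12(\bar s'-\bar s).$$
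So $\bar s^n\le2n$ for every unit schedule, while (1) gives $\sigma\le\bar s^n+1$. The reverse inequality is in (a). □

## 3. Construction of the iteration

The data are a schedule $\{s^k\}$, with increments $\theta^k\equiv s^k-s^{k-1}$, and numbers $\gamma_k\ge0$. We put
$$L_0\equiv1,\qquad L_k\equiv L_{k-1}+\gamma_k\bar\theta^k,\qquad K_k\equiv L_k-\operatorname{Var}s^k,\tag{5}$$
and require that
$$V(s^{k-1},s^k)\le L_{k-1}\quad\text{for all }k.\tag{6}$$
Then $K_k\ge0$. Let $I_k\equiv\{j:\theta_j^k>0\}\subset J_k$. Take $\rho_j^k$ from Lemma 2 with $L=L_{k-1}$, and put $\omega_j^k\equiv\rho_j^k+\gamma_k\mu_j\theta_j^k$.

Start from $v_0=x_0$ and $S_j^0=0$ $(j\in J)$. At step $k$, put $u_j=S_j^{k-1}-s_j^{k-1}v_{k-1}$ and compute
$$p_j^k=P_j\Big(v_{k-1}+\frac{\mu_j\theta_j^k}{\omega_j^k}\big(\bar u-u_j+\gamma_k(x_0-v_{k-1})\big)\Big)\qquad(j\in I_k),\tag{7}$$
$$S_j^k=S_j^{k-1}+\theta_j^kp_j^k\quad(j\in I_k),\qquad S_j^k=S_j^{k-1}\quad(j\notin I_k),\tag{8}$$
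$$v_k=v_{k-1}+\frac1{K_k}\sum_{j\in I_k}\big(\omega_j^k-\mu_j\theta_j^k(s_j^k-\bar s^k)\big)(p_j^k-v_{k-1}).\tag{9}$$
If $K_k=0$ we take $v_k=v_{k-1}$. When $\bar S^k$ is stored, a step needs $O(|J_k|)$ vector operations. By convexity, $S_j^k\in s_j^kC_j$.

For full blocks with $\theta_j^k=2$, $\rho_j^k=2\mu_j$ and $\gamma_k=0$, this is the Peaceman–Rachford iteration [13] in the product space of [16]. The term containing $\gamma_k$ is an anchor in the sense of Halpern [7].

For $z\in C^*$ put
$$\Phi_k(z)\equiv\operatorname{Var}(S^k-s^kz)+K_k\|v_k-z\|^2.$$

**Proposition 1.** *For all $z\in C^*$ and all $n$,*
$$\Phi_n(z)+\sum_{k=1}^n\gamma_k\sum_{j\in I_k}\mu_j\theta_j^k\|p_j^k-x_0\|^2\le L_n\|x_0-z\|^2.\tag{10}$$

*Proof.* For $n=0$ there is equality. Consider step $k$. We omit the index $k$ on $\theta,\rho,\omega,p$, write $s=s^{k-1}$, $s'=s^k$, $v=v_{k-1}$, $L=L_{k-1}$, and let sums run over $I_k$. Put
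$$w=v-z,\qquad d_j=p_j-v,\qquad\delta_j=\gamma_k\mu_j\theta_j,$$
$$K'=L-\operatorname{Var}s',\qquad\beta_j=\rho_j-\mu_j\theta_j(s'_j-\bar s').$$
The terms of $Q(t,d)$ that contain $t$ are $K't^2+2t\sum\beta_jd_j$. If $K'>0$, completing the square in (3) gives $Q(t,d)\ge K'(t+\sum\beta_jd_j/K')^2$, and we put $\tilde v=v+\sum\beta_jd_j/K'$. If $K'=0$, then (3) forces all $\beta_j$ to vanish, and we put $\tilde v=v$.

An inequality between real quadratic forms stays valid for vectors when products are read as inner products. So in both cases $Q(w,d)\ge K'\|\tilde v-z\|^2$. By (5) and (9),
$$K_k=K'+\sum\delta_j,\qquad K_kv_k=K'\tilde v+\sum\delta_jp_j.$$
Convexity of the squared norm now gives
$$K_k\|v_k-z\|^2\le Q(w,d)+\sum\delta_j\|p_j-z\|^2.$$

We have $S^{k-1}-sz=u+sw$ and $S^k-s'z=u+s'w+\theta d$. With $\operatorname{Cov}(u,y)\equiv\sum_{j\in J}\mu_j\langle u_j-\bar u,y_j\rangle$, it follows that
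$$\Phi_{k-1}(z)=\operatorname{Var}u+2\operatorname{Cov}(u,sw)+L\|w\|^2,$$
$$\Phi_k(z)\le\operatorname{Var}u+2\operatorname{Cov}(u,s'w+\theta d)+L\|w\|^2+2\sum\rho_j\langle d_j,w+d_j\rangle+\sum\delta_j\|p_j-z\|^2.$$
Since $w+d_j=p_j-z$, subtraction yields
$$\Phi_k(z)-\Phi_{k-1}(z)\le2\sum\langle\mu_j\theta_j(u_j-\bar u)+\rho_jd_j,\ p_j-z\rangle+\sum\delta_j\|p_j-z\|^2.\tag{11}$$
Let $y_j$ be the point projected in (7). Then
$$\omega_j(y_j-p_j)=\delta_j(x_0-p_j)-\mu_j\theta_j(u_j-\bar u)-\rho_jd_j,$$
and $\langle y_j-p_j,p_j-z\rangle\ge0$ because $z\in C_j$. So the right-hand side of (11) is at most
$$\sum\delta_j\big(2\langle x_0-p_j,p_j-z\rangle+\|p_j-z\|^2\big)=\sum\delta_j\big(\|x_0-z\|^2-\|x_0-p_j\|^2\big).$$
As $\sum\delta_j=L_k-L_{k-1}$, summation over $k$ gives (10). □

Each $v_k$ may be replaced by its projection onto any closed convex set containing $C^*$, since this cannot increase $\Phi_k(z)$. In particular, a correction by two half-spaces as in [3] can be added without affecting our estimates.

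*Proof of Theorem 1(b).* Use a unit schedule satisfying (1) with $\sigma=\sigma_n$, and take all $\gamma_k=0$. The output is
$$x_n\equiv\frac{\bar S^n+(\sigma-\bar s^n)v_n}{\sigma}.$$
Since $s_j^n\le\sigma$, the point $z_j\equiv(S_j^n+(\sigma-s_j^n)x^*)/\sigma$ lies in $C_j$. With $W\equiv S^n-s^nx^*$ we have
$$\sigma(x_n-z_j)=(\bar W-W_j)+(\sigma-\bar s^n)(v_n-x^*).$$
By (1), $(\sigma-\bar s^n)^2\le1-\operatorname{Var}s^n=K_n$. Therefore
$$\sigma^2\Delta(x_n)^2\le\operatorname{Var}W+(\sigma-\bar s^n)^2\|v_n-x^*\|^2\le\Phi_n(x^*)\le R^2.\qquad\square$$

## 4. Norm convergence of the sequence

We now assume that each index is used infinitely often, and prove Theorem 1(a). By Lemma 3(b), $\sigma_k\to\infty$. Choose $0<\eta\le1/2$ and $A>0$ with
$$(1+\eta)(1+2D/A)<1+\varepsilon.\tag{12}$$
A *passage* over the steps $a+1,\dots,b$ is a sequence $0=t^a\le\dots\le t^b=A\mathbf 1$ that satisfies the conditions of a unit schedule at these steps. Put $n_0=0$, and let $n_i$ be the least $b>n_{i-1}$ for which there is a passage over $n_{i-1}+1,\dots,b$. Such a $b$ exists by Lemma 3(a), applied to the remaining steps. We call the steps $n_{i-1}+1,\dots,n_i$ the $i$-th *epoch*. Little is lost by dividing the control in this way.

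**Lemma 4.** *If $n_i\le n<n_{i+1}$, then $\sigma_n\le(i+1)(A+2D)$.*

*Proof.* Take a unit schedule that attains $\sigma_n$, and put $h_l=\max_js_j^{n_l}$ for $l\le i$. We claim that
$$\min_js_j^b<h_l+A\qquad(n_l\le b<n_{l+1},\ b\le n).$$
This is clear for $b=n_l$. If it failed for a larger $b$, we could clip $s^{n_l},\dots,s^b$ to $[h_l,h_l+A]$ and subtract $h_l\mathbf 1$. By Lemma 1(b) this would be a passage, contrary to the minimality of $n_{l+1}$.

For $l<i$, the choice $b=n_{l+1}-1$ and Lemma 1(c) give $h_{l+1}\le h_l+A+2D$. The choice $l=i$, $b=n$ then gives $\min_js_j^n\le i(A+2D)+A$. Finally, $\sigma_n\le\min_js_j^n+D$ by (1). □

Put $\tau_0=0$ and, for $i\ge1$,
$$\tau_i\equiv A\sum_{l=1}^il^\eta,\qquad\Gamma_i\equiv\frac{(i+1)^{2\eta}-i^{2\eta}}{Ai^\eta}.$$
In the $i$-th epoch we take a passage $\{t^k\}$ and run (7)–(9) with
$$s^k=\tau_{i-1}\mathbf 1+i^\eta t^k,\qquad\gamma_k=\Gamma_i.$$
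Then $s^{n_i}=\tau_i\mathbf 1$ and $L_{n_i}=(i+1)^{2\eta}$. Condition (6) holds, because in this epoch $V(s^{k-1},s^k)\le i^{2\eta}=L_{n_{i-1}}$. The output is a weighted mean of the projections, renewed at the end of each epoch:
$$X_i\equiv\bar S^{n_i}/\tau_i,\qquad x_k\equiv X_i\quad(n_i\le k<n_{i+1}),\qquad x_k\equiv x_0\quad(k<n_1).$$

Since $2\eta\le1$, the sequence $\{\Gamma_i\}$ decreases and $\Gamma_i\ge2\eta(i+1)^{2\eta-1}/(Ai^\eta)$. Comparing $\tau_i$ with an integral, we get
$$\tau_i\ge\frac{Ai^{1+\eta}}{1+\eta},\qquad\Gamma_i\tau_i\ge\frac\eta{1+\eta}L_{n_i}.\tag{13}$$
Write $\varphi_i\equiv\Phi_{n_i}(x^*)/L_{n_i}$, so that $\varphi_i\le R^2$ by (10). As $S_j^{n_i}/\tau_i\in C_j$, we have $\tau_i^2\Delta(X_i)^2\le\operatorname{Var}S^{n_i}\le\Phi_{n_i}(x^*)$. Lemma 4 and (13) now give
$$\sigma_k\Delta(x_k)\le(1+\eta)\Big(1+\frac{2D}A\Big)\Big(1+\frac1i\Big)^{1+\eta}\sqrt{\varphi_i}\qquad(n_i\le k<n_{i+1}).\tag{14}$$
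By (12), the right-hand side is at most $(1+\varepsilon)R$ from some index $k_0$ on, and $k_0$ does not depend on the sets or on $x_0$. It remains to prove that $\varphi_i\to0$ and $X_i\to x^*$.

The point $X_i$ is the convex combination of the $p_j^k$, $k\le n_i$, with coefficients $\mu_j\theta_j^k/\tau_i$. Since $\gamma_k\ge\Gamma_i$ for these $k$, (10) gives $\Gamma_i\tau_i\|X_i-x_0\|^2\le L_{n_i}R^2$. By (13), $\{X_i\}$ is bounded. The function $\Delta$ is convex and continuous, hence weakly lower semicontinuous, and $\Delta(X_i)\to0$ by (14). So all weak cluster points of $\{X_i\}$ lie in $C^*$, and therefore
$$\limsup_{i\to\infty}\,\langle x_0-x^*,X_i-x^*\rangle\le0.\tag{15}$$

Put $b_0=0$ and $b_l=\tau_l\langle x_0-x^*,X_l-x^*\rangle$. Insert in (10), with $z=x^*$, the identity
$$\|p-x_0\|^2=R^2+\|p-x^*\|^2-2\langle x_0-x^*,p-x^*\rangle.$$
Using $\sum_{k\le n_i}\gamma_k\bar\theta^k=L_{n_i}-1$ and convexity once more, we obtain
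$$\Phi_{n_i}(x^*)+\Gamma_i\tau_i\|X_i-x^*\|^2\le R^2+2\sum_{l=1}^i\Gamma_l(b_l-b_{l-1}).\tag{16}$$
Let $\zeta>0$. By (15) there is a $B\ge0$ with $b_l\le\zeta\tau_l+B$ for all $l$. Summation by parts gives
$$\sum_{l=1}^i\Gamma_l(b_l-b_{l-1})=\Gamma_ib_i+\sum_{l=1}^{i-1}(\Gamma_l-\Gamma_{l+1})b_l\le\zeta\sum_{l=1}^i\Gamma_l(\tau_l-\tau_{l-1})+B\Gamma_1\le\zeta L_{n_i}+B\Gamma_1.$$
We divide (16) by $L_{n_i}$, which tends to infinity, and use (13). Since $\zeta$ is arbitrary,
$$\varphi_i+\frac\eta{1+\eta}\|X_i-x^*\|^2\to0.$$
Together with (14), this proves Theorem 1(a). □

## 5. The lower bound for a given control

We construct the sets while the method is running, placing each new part of them in directions that the method has not yet seen. This is the classical resisting oracle argument; see [14] and [21].

A *probe* is a pair $(a,w)$, where $a>0$ and $w=(w_j)_{j\in J}$ is a family of unit vectors in $E$. For $c,c'\in\mathbb R^m$ put
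$$f_w(c,c')\equiv\operatorname{Var}\Big(c_j\frac{e+w_j}2+c'_j\frac{e-w_j}2\Big)_{j\in J}.$$
A convex function on a product of balls attains its maximum on the product of the spheres. Hence
$$\max_wf_w(c,c')=V(c,c').\tag{17}$$
For given blocks $J_1,\dots,J_n$, let $\mathcal K$ be the polytope of all sequences $\mathbf 1=c^0\ge c^1\ge\dots\ge c^n\ge0$ in $\mathbb R^m$ with $c_j^k=c_j^{k-1}$ for $j\notin J_k$.

**Proposition 2.** *Let $H$ be infinite-dimensional and $a_\infty\ge0$. Suppose that a rule assigns to each $k\le n$ a finite list $\Pi_k$ of probes, depending only on $J_1,\dots,J_k$, and that $a_\infty$ and the numbers $a$ of all the probes add up to $1$. Then for every deterministic method there are polytopes $C_j$ with a common point such that $R\le1$ and*
$$\Delta(x_n)^2\ge\min_{c\in\mathcal K}\Big[\sum_{k=1}^n\sum_{(a,w)\in\Pi_k}af_w(c^{k-1},c^k)+a_\infty\sum_j\mu_j(c_j^n)^2\Big].\tag{18}$$
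*Here $\mathcal K$ and $\Pi_k$ refer to the blocks that the method uses on these sets.*

*Proof.* We may take $x_0=0$. After the method has named its block and its points at step $k$, choose for each probe $\pi\in\Pi_k$ a linear isometry $\Omega_\pi:E\to H$. Its range is taken orthogonal to all ranges chosen before and to all points named so far. After the output $x_n$ is known, choose a unit vector $e_\infty$ orthogonal to all ranges, to all named points and to $x_n$. For $0\le l\le n$ put
$$g_j^l\equiv\sum_{\pi=(a,w)\in\Pi_l}\sqrt a\,\Omega_\pi\frac{e-w_j}2+\sum_{\pi=(a,w)\in\Pi_{l+1}}\sqrt a\,\Omega_\pi\frac{e+w_j}2.$$
Here the first sum is empty for $l=0$, and the second is replaced by $\sqrt{a_\infty}\,e_\infty$ for $l=n$. Since $e-w_j\perp e+w_j$, the vectors $g_j^0,\dots,g_j^n$ are mutually orthogonal. For $1\le k\le n+1$ put
$$C_j^k\equiv\Big\{\sum_{l<k}c_j^lg_j^l:\ 1=c_j^0\ge\dots\ge c_j^{k-1}\ge0,\ \ c_j^l=c_j^{l-1}\text{ if }j\notin J_l\Big\}.$$
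For $k\le n$ this polytope is known at step $k$, and at that step we answer with projections onto $C_j^k$. At the end we define $C_j\equiv C_j^{n+1}$.

We check that the answers are projections onto $C_j$. Let $y$ be named at step $k$ for $j\in J_k$. Since $j\in J_k$, the coefficients may drop to zero at $l=k$, so $C_j^k\subset C_j$. The vectors $g_j^l$ with $l\ge k$ are orthogonal to $y$ and to those with $l<k$. Deleting their terms from a point of $C_j$ thus gives a point of $C_j^k$ that is no farther from $y$. So the two projections agree, and the method runs on $C_1,\dots,C_m$ exactly as described.

The point $\sum_lg_j^l=\sum_\pi\sqrt a\,\Omega_\pi e+\sqrt{a_\infty}\,e_\infty$ does not depend on $j$. It has norm $1$ and lies in every $C_j$, so $R\le1$.

Finally, write $P_jx_n=\sum_lc_j^lg_j^l$ with $c\in\mathcal K$, and decompose $\sum_j\mu_j\|x_n-P_jx_n\|^2$ orthogonally. The range of $\Omega_\pi$, for $\pi=(a,w)\in\Pi_k$, contributes at least $af_w(c^{k-1},c^k)$. The direction $e_\infty$ contributes $a_\infty\sum_j\mu_j(c_j^n)^2$. This gives (18). □

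For a prescribed control we select the probes by a minimax argument. A related use of minimax and of orthogonal sums of instances, for the subgradient method, occurs in [23].

*Proof of Theorem 1(c).* Let $\mathcal F$ consist of the convex quadratic forms $c\mapsto f_w(c^{k-1},c^k)$, for all $w$ and $k\le n$, together with $c\mapsto\sum_j\mu_j(c_j^n)^2$. Suppose that $c\in\mathcal K$, $\sigma>0$ and $f(c)\le\sigma^{-2}$ for all $f\in\mathcal F$. By (17), $s^k=\sigma(\mathbf 1-c^k)$ is then a unit schedule satisfying (1), so $\sigma\le\sigma_n$. Hence
$$\min_{c\in\mathcal K}\max_{f\in\mathcal F}f(c)\ge\sigma_n^{-2}.$$
The set $\mathcal F$ is compact in a finite-dimensional space, and so is its convex hull. The function $(c,f)\mapsto f(c)$ is continuous, convex in $c$ and linear in $f$. By the minimax theorem [18], the minimum over $\mathcal K$ and the maximum over this hull may be interchanged. So some finite convex combination of members of $\mathcal F$ is at least $\sigma_n^{-2}$ on all of $\mathcal K$. Its terms define the lists $\Pi_k$ and the number $a_\infty$, and Proposition 2 applies. □

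## 6. The best use of $r$ processors

In this section $\mu_j=1/m$. If the real numbers $b_1,\dots,b_\ell$ satisfy $b_{i+1}-b_i\ge h\ge0$, then for every real $c$
$$\sum_i(b_i-c)^2\ge\frac1\ell\sum_{i<i'}(b_i-b_{i'})^2\ge\frac{\ell(\ell^2-1)}{12}h^2.\tag{19}$$
Equality holds when all consecutive differences are $h$ and $c$ is the mean.

*Proof of Theorem 2(a).* Extend the round-robin control periodically to all integers $k$. Let $t_j(k)$ be the last step up to $k$ at which $j$ is used, and put $h=1/\kappa$. For $j$ in a group of size $q$, define
$$\hat s_j^k\equiv h\big(t_j(k)+q/2\big).$$

If $r=1$, the coordinates of $\hat s^k$ form an arithmetic progression with difference $h$. By Lemma 1(a), $V(\hat s^{k-1},\hat s^k)=h^2(m^2-1)/12=1$.

If $r\ge2$, we apply (4) with $c=hk$. In a group of size $q$, the active index has $N_j=hq/2$, and the others have $N_j=h|q/2-i|$ for $i=1,\dots,q-1$. The group contributes
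$$\frac{h^2}m\Big(\frac{q^2}4+\frac{q(q-1)(q-2)}{12}\Big)=\frac{h^2q(q^2+2)}{12m}.$$
So again $V(\hat s^{k-1},\hat s^k)\le h^2\kappa^2=1$.

In both cases $|\hat s_j^k-hk|\le hm/2$. Clip $\hat s^0,\dots,\hat s^n$ to $[hm/2,\,hn-hm/2]$ and subtract $(hm/2)\mathbf 1$. By Lemma 1(b) we obtain a unit schedule ending at $h(n-m)\mathbf 1$. Hence $\sigma_n\ge(n-m)/\kappa$. □

For this schedule the explicit multipliers given after Lemma 2 apply, with $c$ clipped and shifted in the same way. No semidefinite program has to be solved.

*Proof of Theorem 2(b).* By adding indices according to a fixed rule, we may assume that $|J_k|=r$ for all $k$. We apply Proposition 2 with one probe per step and $a=a_\infty=1/(n+1)$. If $r=1$, we take $w_j=e$ for all $j$. If $r\ge2$, we take unit vectors $w_j\perp e$ with $\sum_{j\in J_k}w_j=0$.

Let $c\in\mathcal K$, and denote by $f_k$ the value $f_w(c^{k-1},c^k)$ for the probe of step $k$. Put
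$$s^k=\mathbf 1-c^k,\qquad\theta^k=s^k-s^{k-1},\qquad\zeta=\max_jc_j^n,\qquad h=\frac{1-\zeta}n.$$
Let $\alpha_1^k\le\dots\le\alpha_m^k$ be the coordinates of $s^k$ in increasing order. Thus $\alpha_i^0=0$ and $\alpha_i^n\ge nh$. We claim that
$$\frac1n\sum_{k=1}^nf_k\ge\kappa_0^2h^2.\tag{20}$$

Let first $r=1$, so that $f_k=\operatorname{Var}\alpha^{k-1}$. Only one coordinate changes at a step, so $\alpha_i^k\le\alpha_{i+1}^{k-1}$ for $i<m$. Hence
$$\alpha_{i+1}^{k-1}-\alpha_i^{k-1}\ge\alpha_i^k-\alpha_i^{k-1}.$$
Summing over $k$, we see that the mean of $\alpha^0,\dots,\alpha^{n-1}$ has consecutive differences at least $h$. Convexity of the variance and (19) give (20).

Let now $r\ge2$. Since $w_j\perp e$,
$$f_k=\operatorname{Var}\frac{s^{k-1}+s^k}2+\operatorname{Var}y^k,\qquad y_j^k\equiv\tfrac12\theta_j^kw_j.\tag{21}$$
By the Cauchy–Schwarz inequality and $\sum_{j\in J_k}w_j=0$,
$$\operatorname{Var}y^k\ge\frac1{mr}\Big(\sum_{j\in J_k}\langle y_j^k-\bar y^k,w_j\rangle\Big)^2=\frac1{4mr}\Big(\sum_j\theta_j^k\Big)^2.$$
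Since $\sum_k\sum_j\theta_j^k\ge mnh$, the mean over $k$ of the second term in (21) is at least $mh^2/(4r)$.

For the first term, let $b_1^k\le\dots\le b_{m-r}^k$ be the numbers $s_j^k=s_j^{k-1}$, $j\notin J_k$, in increasing order. That term is at least $\frac1m\min_{t\in\mathbb R}\sum_i(b_i^k-t)^2$, which is a convex function of $b^k$. The list $b^k$ arises both from $\alpha^k$ and from $\alpha^{k-1}$ by deleting $r$ entries. Hence, whenever $i+r\le m-r$,
$$b_{i+r}^k-b_i^k\ge\alpha_{i+r}^k-\alpha_{i+r}^{k-1}.$$
So the mean $\tilde b$ of $b^1,\dots,b^n$ satisfies $\tilde b_{i+r}-\tilde b_i\ge h$. The residue classes modulo $r$ divide $\{1,\dots,m-r\}$ into chains of lengths $q_1-1,\dots,q_r-1$. Applying (19) to each nonempty chain, we obtain
$$\frac1n\sum_kf_k\ge\Big(\frac1{12m}\sum_\nu q_\nu(q_\nu-1)(q_\nu-2)+\frac m{4r}\Big)h^2.$$
The factor in parentheses equals
$$\kappa^2-\frac1{4m}\Big(\sum_\nu q_\nu^2-\frac{m^2}r\Big)=\kappa_0^2.$$
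This proves (20).

By (18) and (20),
$$(n+1)\Delta(x_n)^2\ge\min_{\zeta\in\mathbb R}\Big(\frac{\kappa_0^2(1-\zeta)^2}n+\frac{\zeta^2}m\Big)=\frac{\kappa_0^2}{n+m\kappa_0^2}.$$
Since $\kappa_0\le m$, we conclude that $\Delta(x_n)\ge\kappa_0/(n+m^3)$. □
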